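# A Short Proof That Individual DP Implies DP for Privacy Sandbox Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi et al. analyzed the summary reports of the Privacy Sandbox against adversaries that choose both queries and databases adaptively. Their main theorem says that an interactive mechanism satisfying $(\varepsilon_*,\delta_*)$-individual differential privacy (IDP) satisfies $(\varepsilon_*,\delta_*)$-differential privacy (DP). They prove it by reduction to a theorem on privacy filters. We prove it directly from the definitions, with one elementary inequality and one telescoping sum. The proof loses nothing in the parameters, and it allows arbitrary response spaces and unboundedly many rounds.

## 1 Introduction

The Attribution Reporting API (ARA) and the Private Aggregation API (PAA) were designed to measure online advertising without third-party cookies. Browsers send encrypted contributions, and an analyst receives noisy sums of them, called *summary reports*. The process is interactive. A report can change what the analyst asks next. It can also change which ads are shown, and hence which data exist later.

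Ghazi et al. [5] modeled this process and established its privacy in two steps. They first charge each privacy unit in each round and check that its total charge stays within a budget, a property called IDP. They then show that IDP implies DP for the whole interaction [5, Theorem 4.2]. The second step is their main technical result. Ordinary composition does not apply as stated, because the charges depend on earlier responses.

Their proof builds a universal mechanism with a privacy filter, and a second one with a filter for each unit. Two simulations of the adversary then reduce the claim to the filter theorem of Rogers et al. [10], which in turn rests on a simulation theorem for randomized response [7].

**Our Contributions.** We replace this whole chain, including the imported theorems, with a direct argument.

- We prove that IDP implies DP (Theorem 4.2). Fix a unit $x$ and an event $W$, and follow the quantity
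$$
\min\bigl\{1,\ e^{\text{unspent }\varepsilon\text{-budget}}\cdot\Pr[W\text{ if the remaining responses come from the run without }x]\bigr\}.
$$
It starts at no more than $e^{\varepsilon_*}$ times the probability of $W$ without $x$, and it ends at the indicator of $W$. In each round of the real run, its expected increase is at most that round's $\delta$-charge. These three facts give the theorem.
- We deduce the guarantee for ARA and PAA summary reports, including key discovery and requerying (Corollary 4.5). This step follows the accounting of [5].

The printed definition of IDP in [5] needs two clarifications. We use the meaning that the proofs there require (Remark 4.3), and we show that the theorem fails under the looser readings.

### 1.1 Related Work

**Privacy Filters.** Rogers et al. [10] showed that adaptively chosen parameters $(\varepsilon_t,\delta_t)$ can be added. They simulate each round by four-outcome randomized response [7], couple the resulting game to one with every $\delta_t=0$, and bound the privacy loss of the latter. Martingale arguments give filters for Rényi DP [4], Gaussian DP [8] and advanced composition [11]. Feldman and Zrnic [4] also proved the Rényi analogue of Theorem 4.2 for a fixed database, following work on per-individual budgets [3].

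The shortest earlier route we know is recursion on the remaining budget. Haney et al. [6] use it for Rényi DP. Regehr et al. [9] develop it in general, through a Bellman equation for privacy loss distributions in the Blackwell order. To obtain the additive filter from their residue theorem, one represents each $(\varepsilon,\delta)$ budget by a dominating privacy loss distribution and verifies the residue condition with the basic composition theorem.

**Sources of Our Argument.** We take the idea of tracking the remaining budget from this line of work, and the idea of a process with controlled drift from [4, 8]. Truncating at $1$ is the device in the classical proof of basic composition with fixed parameters (Dwork and Lei [1]; see also [2, Appendix B]). What we add is an explicit potential that combines these ideas and involves only the probability of a single event. It removes the need for likelihood ratios, dominating distributions, auxiliary mechanisms and a prior composition theorem.

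**Organization.** Section 2 describes summary reports, and Section 3 gives the privacy definitions. Section 4 states the main theorem, applies it, and then proves it. The proof in Section 4.3 uses only Definitions 3.1, 3.3, 3.4 and 4.1. The appendices treat discrete Laplace noise and the reading of the IDP definition.

## 2 Privacy Sandbox Measurement APIs

We recall the mechanism $\mathcal M_{\mathrm{SR}}$ that models summary reports in [5]. Event-level reports have a separate analysis there that does not use the main theorem, and we do not revisit them.

The mechanism has a finite key set $\mathcal K$, positive integer limits $\Lambda_0,\Lambda_1$, and a budget $(\varepsilon_*,\delta_*)$. In each round it receives a database and a query.

The database is a finite list of new records $(x,y)$, where $x$ is a privacy unit and $y$ labels a report. The query is a tuple $(\varepsilon,\delta,Y,f)$. Here $\varepsilon>0$, $\delta\in[0,1]$, $Y$ is a set of labels, and $f$ maps records to pairs $(k,v)\in\mathcal K\times\mathbb Z_{\ge0}$. A round has three phases.

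1. **Contribution bounding.** For each record $(x,y)$ in turn, compute $(k,v)=f(x,y)$. Store the report $(y,k,v)$, unless $x$ would then have more than $\Lambda_0$ stored reports or a total stored value above $\Lambda_1$.
2. **Budget bounding.** Add $(\varepsilon,\delta)$ to the account of every label in $Y$. If some account would exceed $(\varepsilon_*,\delta_*)$ in either coordinate, leave the accounts unchanged and respond "abort".
3. **Noisy summation.** For each key, sum the values of the stored reports with that key and with label in $Y$. Add independent $\mathsf{DLap}_\tau(\varepsilon/\Lambda_1)$ noise to each sum. Release all noisy sums if $\delta=0$, and otherwise release those above $\tau$.

The distribution $\mathsf{DLap}_\tau(a)$ gives each integer $z\in[-\tau,\tau]$ mass proportional to $e^{-a|z|}$, and
$$
\tau=\Lambda_1\bigl(1+\ln(\Lambda_0/\delta)/\varepsilon\bigr),\qquad\text{with }\tau=\infty\text{ if }\delta=0. \tag{1}
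$$
Taking $\delta>0$ is *key discovery*. Using a label in several queries is *requerying*.

## 3 Differential Privacy

As usual, all events and maps are assumed measurable.

**Definition 3.1 (Indistinguishability).** For probability distributions $\mu,\nu$, write $\mu\approx_{\varepsilon,\delta}\nu$ if every event $W$ satisfies $\mu(W)\le e^\varepsilon\nu(W)+\delta$ and $\nu(W)\le e^\varepsilon\mu(W)+\delta$.

The following standard fact is needed only for the application. It is proved in Appendix A.

**Fact 3.2.** *Let $\xi\in\mathbb Z^{\mathcal K}$ have independent $\mathsf{DLap}_\tau(\varepsilon/\Lambda_1)$ coordinates, with $\tau$ as in (1). If $u\in\{0,\dots,\Lambda_1\}^{\mathcal K}$ has at most $s$ nonzero coordinates, then the laws of $\xi+u$ and $\xi$ are $(\varepsilon\|u\|_1/\Lambda_1,\ \delta s/\Lambda_0)$-indistinguishable.*

### 3.1 Interactive Mechanisms

The next two definitions are those of [5].

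**Definition 3.3 (Interaction).** An *interactive mechanism* $\mathcal M$ starts in a fixed state. From its state, a database and a query, it deterministically computes a new state and a distribution, and it samples its response from that distribution. An *interactive adversary* $\mathcal A$ reads the responses so far and either halts or supplies the next database and query. The law of the resulting response sequence is denoted $\mathrm{IT}(\mathcal M:\mathcal A)$.

Each privacy unit $x$ comes with an operation $D\mapsto D^{-x}$ that removes or masks its records. The main theorem assumes nothing about this operation. The mechanism $\mathcal M^{-x}$ runs $\mathcal M$ with every incoming database $D$ replaced by $D^{-x}$.

**Definition 3.4 (DP).** The mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\mathrm{IT}(\mathcal M:\mathcal A)\approx_{\varepsilon,\delta}\mathrm{IT}(\mathcal M^{-x}:\mathcal A)$ for every unit $x$ and adversary $\mathcal A$.

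This also covers randomized adversaries, by fixing their coins and averaging.

## 4 Analysis of Summary Reports

### 4.1 DP Guarantees from IDP

For an input sequence $\sigma=((D_1,q_1),\dots,(D_t,q_t))$, let $\mathcal M[\sigma]$ be the distribution of the $t$-th response when $\mathcal M$ is fed $\sigma$. States evolve deterministically, so $\sigma$ determines this distribution whatever the earlier responses were. Write $\sigma_{\le s}$ for the first $s$ entries of $\sigma$.

**Definition 4.1 (Individual DP).** The mechanism $\mathcal M$ is *$(\varepsilon_*,\delta_*)$-IDP* if each unit $x$ has nonnegative *charges* $\varepsilon_x(\cdot),\delta_x(\cdot)$ such that, for every input sequence $\sigma$ of every length $t\ge1$,
$$
\mathcal M[\sigma]\approx_{\varepsilon_x(\sigma),\,\delta_x(\sigma)}\mathcal M^{-x}[\sigma],
\qquad
\sum_{s=1}^t\varepsilon_x(\sigma_{\le s})\le\varepsilon_*,
\qquad
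\sum_{s=1}^t\delta_x(\sigma_{\le s})\le\delta_*.
$$

**Theorem 4.2 ([5, Theorem 4.2]).** *Every $(\varepsilon_*,\delta_*)$-IDP interactive mechanism is $(\varepsilon_*,\delta_*)$-DP.*

**Remark 4.3.** In [5], a sequence of valid charges is called a *privacy rollout*. Definition 4.1 makes two points explicit.

- *Which rollout is bounded.* The printed definition bounds every rollout. This cannot hold literally, since increasing an entry of a rollout gives another rollout. The proofs in [5] use one designated rollout, whose $t$-th entry is fixed by the first $t$ inputs and can therefore be passed to a filter. We do the same.
- *Which state is used.* The notation of [5] shows the same state on both sides of the per-round comparison. Its reduction, however, identifies the second side with the response of $\mathcal M^{-x}$, whose state comes from the masked databases. We compare with that response directly. The two versions agree whenever this identification is valid.

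Appendix B shows that the theorem is false if charges may be chosen in hindsight, or if the difference between the two states is ignored.

We give the application first and prove Theorem 4.2 in Section 4.3.

### 4.2 Privacy of ARA and PAA Summary Reports

For ARA, a unit is a source, such as an ad impression, and $D^{-x}$ reassigns the records of $x$ to a dummy source. For PAA, a unit is a device together with a time window, and $D^{-x}$ replaces the shared storage in its records by a dummy value.

In both cases we take dummy records to produce no stored report. The sensitivity calculation of [5] likewise needs them to contribute nothing, since it counts only the reports that $x$ produces in the real run.

**Theorem 4.4.** *For both ARA and PAA, $\mathcal M_{\mathrm{SR}}$ is $(\varepsilon_*,\delta_*)$-IDP.*

Together with Theorem 4.2, this gives the privacy of summary reports.

**Corollary 4.5.** *For both ARA and PAA, $\mathcal M_{\mathrm{SR}}$ is $(\varepsilon_*,\delta_*)$-DP.*

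*Proof of Theorem 4.4.* Fix $x$ and an input sequence with queries $(\varepsilon_t,\delta_t,Y_t,f_t)$. Aborting depends only on the queries, so $\mathcal M_{\mathrm{SR}}$ and $\mathcal M_{\mathrm{SR}}^{-x}$ abort in the same rounds. Contribution bounding treats units separately, so their stored reports differ exactly by the reports of $x$. Let these have values $v_1,\dots,v_m$. Then $m\le\Lambda_0$ and $\sum_jv_j\le\Lambda_1$.

Let $J_t\subseteq\{1,\dots,m\}$ index the reports of $x$ that are summed in round $t$, with $J_t=\emptyset$ on an abort. Set
$$
\varepsilon_{x,t}=\sum_{j\in J_t}\frac{\varepsilon_tv_j}{\Lambda_1},
\qquad
\delta_{x,t}=\sum_{j\in J_t}\frac{\delta_t}{\Lambda_0}.
$$
These charges depend only on the first $t$ inputs. The two vectors of sums differ by a nonnegative vector of $\ell_1$-norm $\sum_{j\in J_t}v_j\le\Lambda_1$ with at most $|J_t|$ nonzero coordinates. Both responses are the same function of the noisy sums, so Fact 3.2 shows that the charges are valid.

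Budget bounding gives $\sum_{t:\,j\in J_t}\varepsilon_t\le\varepsilon_*$ and $\sum_{t:\,j\in J_t}\delta_t\le\delta_*$ for each $j$. Exchanging the order of summation,
$$
\sum_t\varepsilon_{x,t}\le\sum_j\frac{v_j}{\Lambda_1}\,\varepsilon_*\le\varepsilon_*,
\qquad
\sum_t\delta_{x,t}\le\frac m{\Lambda_0}\,\delta_*\le\delta_*.\qquad\square
$$

### 4.3 Proof of Theorem 4.2

**One round.** If $\mu\approx_{\varepsilon,\delta}\nu$ and $g$ is a nonnegative function, then
$$
\mathbb E_\mu\min\{1,g\}\ \le\ \min\{1,\ e^\varepsilon\,\mathbb E_\nu g\}+\delta. \tag{2}
$$
Indeed, the left side is at most $1$, and it equals
$$
\int_0^1\mu(g>s)\,ds\ \le\ \int_0^1\bigl(e^\varepsilon\nu(g>s)+\delta\bigr)\,ds\ \le\ e^\varepsilon\,\mathbb E_\nu g+\delta.
$$

**Notation.** Fix $x$ and $\mathcal A$, and put $P=\mathrm{IT}(\mathcal M:\mathcal A)$ and $Q=\mathrm{IT}(\mathcal M^{-x}:\mathcal A)$. A history $h$ of responses determines the sequence $\sigma$ of inputs that $\mathcal A$ supplies up to and including the next round. Write $P_h=\mathcal M[\sigma]$ and $Q_h=\mathcal M^{-x}[\sigma]$ for the two laws of the next response, and $\varepsilon(h),\delta(h)$ for the charges of $\sigma$. Once $\mathcal A$ halts, pad both runs with a fixed symbol at zero charge. Thus $P_h\approx_{\varepsilon(h),\delta(h)}Q_h$ for every $h$.

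**The potential.** Let $W$ be an event determined by the first $n$ responses. For a history $h$ of length at most $n$, define:

- $w(h)$, the probability of $W$ when we start from $h$ and draw every further response from the laws $Q_{(\cdot)}$;
- $b(h)=\varepsilon_*-\sum_{h'}\varepsilon(h')$, the unspent budget, where $h'$ ranges over the proper prefixes of $h$.

Note that $w(h)$ is defined even if $h$ is impossible under $Q$, and that $b(h)\ge0$ by IDP. Set
$$
\Phi(h)=\min\{1,\ e^{b(h)}w(h)\}.
$$
For $|h|<n$ we have $b(hr)=b(h)-\varepsilon(h)$ for every next response $r$, and $w(h)=\mathbb E_{r\sim Q_h}w(hr)$. So (2), applied to $g(r)=e^{b(hr)}w(hr)$, reads
$$
\mathbb E_{r\sim P_h}\Phi(hr)\ \le\ \Phi(h)+\delta(h). \tag{3}
$$

**Putting it together.** Let $H_t$ denote the first $t$ responses. Since $w(H_n)=\mathbf 1_W$ and $b(H_n)\ge0$, we have $\Phi(H_n)=\mathbf 1_W$. Take $h=H_t$ in (3), average under $P$, and sum over $t=0,\dots,n-1$:
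$$
P(W)=\mathbb E_P\Phi(H_n)\ \le\ \Phi(\emptyset)+\mathbb E_P\sum_{t=0}^{n-1}\delta(H_t)\ \le\ e^{\varepsilon_*}Q(W)+\delta_*. \tag{4}
$$

The bound $P(W)\le e^{\varepsilon_*}Q(W)+\delta_*$ does not involve $n$, and it is preserved under increasing unions and decreasing intersections of events. By the monotone class theorem it holds for all events, even if the interaction is unbounded. Exchanging the two runs gives the reverse bound. $\square$

**Remark 4.6.** Inequality (4) uses only the expected total of the $\delta$-charges. The conclusion therefore holds against any adversary for which this expectation is at most $\delta_*$ in both runs, provided the $\varepsilon$-charges always sum to at most $\varepsilon_*$.

## 5 Conclusion

The implication from IDP to DP follows by summing the one-round inequality (3). Adaptive queries, databases and charges need no separate treatment, because the history fixes all three before the next response is drawn. Combined with the accounting of [5], this gives a self-contained privacy proof for ARA and PAA summary reports in their model.

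## A Analysis of Discrete Laplace Noise

*Proof of Fact 3.2.* We follow [5, Appendix A]. Put $a=\varepsilon/\Lambda_1$. At a point in both supports, the two probability masses are within a factor $e^{a\|u\|_1}$ of each other, by the triangle inequality. It remains to show that each law puts mass at most $\delta s/\Lambda_0$ outside the support of the other. For $\delta=0$ the supports coincide.

For $\delta>0$, put $m=\lfloor\tau\rfloor$ and $j=m-\Lambda_1+1$. Then $j>\tau-\Lambda_1=\ln(\Lambda_0/\delta)/a\ge0$, so
$$
\Pr[\xi_k\le-j]=\Pr[\xi_k\ge j]=e^{-aj}\Pr[0\le\xi_k\le m-j]\le\delta/\Lambda_0.
$$
The vector $\xi+u$ lies outside the support of $\xi$ only if $\xi_k\ge j$ for some $k$ with $u_k>0$. Likewise, $\xi$ lies outside the support of $\xi+u$ only if $\xi_k\le-j$ for some such $k$. A union bound over at most $s$ coordinates finishes the proof. $\square$

## B Other Readings of Individual DP

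Both examples have a single unit $x$ and return a constant after round two. Let $\beta_t\in\{0,1\}$ indicate whether the database of round $t$ contains a record of $x$. The adversary always includes one, so $\beta_t=1$ under $\mathcal M$ and $\beta_t=0$ under $\mathcal M^{-x}$.

**Ignoring the difference in states.** Let $\mathcal M$ store $\beta_1$ and return a constant in round one, then return the stored bit in round two. From any fixed state, the response does not depend on the current database. A comparison that uses the same state on both sides therefore permits zero charges throughout. Yet the transcript identifies the run, so $\mathcal M$ is not $(\varepsilon,\delta)$-DP for any $\varepsilon<\infty$ and $\delta<1$.

**Choosing charges in hindsight.** This example is in the spirit of the failure of natural filters in [9]. The state is just the round number. Round one returns $\beta_1$ with probability $2/3$ and $1-\beta_1$ otherwise. Both $(\ln2,0)$ and $(0,1/3)$ are valid charges for it. Round two offers two queries.

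- Query A returns $\beta_2$ with probability $3/4$ and $1-\beta_2$ otherwise. It admits the charge $(\ln3,0)$.
- Query B returns $\beta_2$ with probability $1/3$ and a blank otherwise. It admits the charge $(0,1/3)$.

Every input sequence has a rollout within the budget $(\ln3,1/3)$: charge round one $(0,1/3)$ if A follows, and $(\ln2,0)$ if B follows.

Now let the adversary ask A after seeing $1$ and B after seeing $0$. Let $W$ be the event that the second response is $1$. With $P,Q$ as in Section 4.3,
$$
P(W)=\frac23\cdot\frac34+\frac13\cdot\frac13=\frac{11}{18},
\qquad
Q(W)=\frac13\cdot\frac14=\frac1{12}.
$$
Since $3Q(W)+\frac13=\frac7{12}<\frac{11}{18}$, the mechanism is not $(\ln3,1/3)$-DP.
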